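# Greedy subsystems of the multivariate Haar basis and Carleson's example

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Thresholding Greedy Algorithm for infinite subsystems of the tensor product Haar basis in $L_p([0,1]^d)$, $1<p<\infty$, $p\ne2$, $d\ge2$. We find the order of the Lebesgue constants of every such subsystem, and hence describe all the greedy ones. We also find the worst-case order under prescribed bounds on the numbers of functions taken from the dyadic blocks. A necessary condition for greediness is that, for some $K$, each dyadic rectangle $Q$ contain at most $K2^n|Q|$ supports of volume $2^{-n}$. Under this condition the Lebesgue constants are at most of order $(\log\log m)^{\lfloor d/2\rfloor|1/2-1/p|}$, and we construct a subsystem that attains this order. The proof rests on a sharp comparison of the rectangular and the general Carleson packing conditions for $m$ dyadic rectangles.

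## 1. Introduction

Our subject is greedy $m$-term approximation of functions whose Haar spectrum lies in a prescribed set. Throughout, $d\ge2$, $1<p<\infty$, logarithms are to base 2, and
$$\gamma:=|1/2-1/p|,\qquad k:=\lfloor d/2\rfloor,\qquad \ell(m):=\log\log(4m).$$

Let $\mathcal H^d_p=\{H_{\mathbf n,p},\ \mathbf n\in\mathbb N^d\}$ be the tensor product Haar basis, normalized in $L_p([0,1]^d)$. The support $R_{\mathbf n}$ of $H_{\mathbf n,p}$ is a dyadic rectangle in $[0,1)^d$, and $|H_{\mathbf n,p}|=|R_{\mathbf n}|^{-1/p}\chi_{R_{\mathbf n}}$. Each dyadic rectangle is the support of at least one and at most $2^d$ Haar functions. A rectangle with sides $2^{-s_1},\dots,2^{-s_d}$ has *shape* $\mathbf s\in\mathbb Z_+^d$. With $|\mathbf s|:=s_1+\dots+s_d$, the *dyadic blocks* and the *layers* are
$$U_{\mathbf s}:=\{\mathbf n: R_{\mathbf n}\text{ has shape }\mathbf s\},\qquad Y_n:=\bigcup_{|\mathbf s|=n}U_{\mathbf s}.$$

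Write $\sigma_m(f)$ for the $L_p$ distance from $f$ to the Haar polynomials with at most $m$ terms. The Thresholding Greedy Algorithm returns the sum $G_m(f)$ of $m$ terms of the expansion of $f$ in $\mathcal H_p^d$ with the largest coefficients in modulus, ties being broken arbitrarily. For $\mathcal M\subset\mathbb N^d$, let $L_p[\mathcal M]$ be the closed span of $\mathcal H_p^d[\mathcal M]:=\{H_{\mathbf n,p},\ \mathbf n\in\mathcal M\}$. The *Lebesgue constant* $\mathbf L_m(\mathcal M,p)$ is the least $C$ for which every realization of the algorithm satisfies
$$\|f-G_m(f)\|_p\le C\sigma_m(f),\qquad f\in L_p[\mathcal M].$$
The subsystem is a *greedy basis* of $L_p[\mathcal M]$ in the sense of [KoT] exactly when these constants are bounded. Indeed, by unconditionality, restricting the approximants to the subsystem changes $\sigma_m(f)$ by a bounded factor.

The univariate Haar basis is greedy [T1]. For the whole multivariate basis, Temlyakov [T2] and Wojtaszczyk [W] obtained
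$$\mathbf L_m(\mathbb N^d,p)\asymp(\log 2m)^{(d-1)\gamma}.\tag{1.1}$$
Kamont [K] found a general Haar system whose tensor powers are greedy. Kamont and Temlyakov [KaT, Theorem 6] proved that $\mathcal H_p^d[\mathcal M_1\cup\mathcal M_2]$ is greedy if $\mathcal M_1$ meets boundedly many blocks in each layer and $\mathcal M_2$ has boundedly many elements in each block. They observed that this condition is not necessary. Related questions in $L_1$ were studied by Gogyan [Go].

Our first result covers all infinite subsystems. For a finite nonempty set $A$ of indices, define its mean overlap
$$\omega(A):=\sum_{\mathbf n\in A}|R_{\mathbf n}|\Big/\Big|\bigcup_{\mathbf n\in A}R_{\mathbf n}\Big|,$$
and put
$$\kappa_m(\mathcal M):=\sup\{\omega(A):\ A\subset\mathcal M\cap Y_n,\ 1\le\#A\le m,\ n\ge0\}.$$

**Theorem 1.** *For every infinite $\mathcal M\subset\mathbb N^d$ and every $m\geq 1$,*
$$\mathbf L_m(\mathcal M,p)\asymp\kappa_m(\mathcal M)^\gamma,$$
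*with constants depending only on $p$ and $d$. In particular, for $p\ne2$ the subsystem $\mathcal H_p^d[\mathcal M]$ is greedy if and only if $\sup_m\kappa_m(\mathcal M)<\infty$.*

Thus the greedy subsystems are the same for all $p\ne2$.

Section 4 of [KaT] considers constraints given by a sequence of integers $\Lambda=\{\lambda_{\mathbf s}\}$, $0\le\lambda_{\mathbf s}\le\#U_{\mathbf s}$, through the class
$$\mathcal V(\Lambda):=\{\mathcal M:\ \#(\mathcal M\cap U_{\mathbf s})\le\lambda_{\mathbf s}\text{ for all }\mathbf s\}.$$
Theorem 4.1 there shows that the sufficient condition above is optimal if one knows only the distribution of the numbers $\lambda_{\mathbf s}$ in each layer. We settle the problem for each individual $\Lambda$. With inequalities between vectors understood coordinatewise, set
$$\Delta(\mathbf r,j):=\{\mathbf s\ge\mathbf r:\ |\mathbf s|=|\mathbf r|+j\},$$
$$\beta_m(\Lambda):=\max_{\mathbf r\in\mathbb Z_+^d,\ 0\le j\le\log m}\#\{\mathbf s\in\Delta(\mathbf r,j):\ \lambda_{\mathbf s}\ge2^j\}.$$

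**Theorem 2.** *If infinitely many $\lambda_{\mathbf s}$ are nonzero, then*
$$\sup_{\mathcal M\in\mathcal V(\Lambda)}\mathbf L_m(\mathcal M,p)\asymp\beta_m(\Lambda)^\gamma .$$

The lower bounds in (1.1), in [KaT, Theorem 4.1] and in Theorem 2 all come from covering one rectangle many times by supports of equal volume. It is natural to ask what happens when this is forbidden. For $K\ge1$, let $\mathbf B(K)$ be the class of infinite sets $\mathcal M$ such that, for all $n$ and all dyadic rectangles $Q$,
$$\#\{\mathbf n\in\mathcal M\cap Y_n:\ R_{\mathbf n}\subset Q\}\le K2^n|Q|.\tag{1.2}$$
Up to the constant $K$, this is the count that the univariate Haar system has on every dyadic interval. By Theorem 1, each infinite subsystem that is greedy for some $p\ne2$ satisfies (1.2) for some $K$.

**Theorem 3.** *Let $\mathcal M\in\mathbf B(K)$. Then*
$$\mathbf L_m(\mathcal M,p)\le C(p,d)K^\gamma\ell(m)^{k\gamma}.$$
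*Moreover, for $f\in L_p[\mathcal M]$ and integers $v\ge2m\,\ell(m)^{k|p/2-1|}$,*
$$\|f-G_v(f)\|_p\le C(p,d)K^\gamma\sigma_m(f).$$

Neither estimate can be improved in its dependence on $m$. In particular, (1.2) does not imply greediness when $p\neq 2$.

**Theorem 4.** *There is a set $\mathcal M_0\in\mathbf B(1)$, depending only on $d$, such that for all $1<p<\infty$,*
$$\mathbf L_m(\mathcal M_0,p)\asymp\ell(m)^{k\gamma}.$$
*If $v\ge m$ and $\|f-G_v(f)\|_p\le D\sigma_m(f)$ for all $f\in L_p[\mathcal M_0]$, then*
$$v\ge c(p,d)D^{-p}\,m\,\ell(m)^{k|p/2-1|}.$$

In comparison with (1.1), the logarithm is iterated and $d-1$ is replaced by $\lfloor d/2\rfloor$. For example, the worst loss has the same order in two and in three variables. This comes from the following geometric inequality.

**Theorem 5.** *Let numbers $a_R\ge0$ be indexed by the dyadic rectangles in $[0,1)^d$, with at most $m$ of them nonzero. Suppose that*
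$$\sum_{R\subset Q}a_R|R|\le|Q|\quad\text{for every dyadic rectangle }Q.\tag{1.3}$$
*Then*
$$\sum_{R\subset\Omega}a_R|R|\le C(d)\,\ell(m)^{\lfloor d/2\rfloor}|\Omega|\quad\text{for every measurable }\Omega.\tag{1.4}$$
*For every $m$ this order is attained with $a_R\in\{0,1\}$ and rectangles of equal volume.*

In other words, on $m$-term Haar polynomials the largest ratio of the dyadic product BMO norm (see [CF], [BP]) to the dyadic rectangular BMO norm has order $\ell(m)^{k/2}$.

Carleson [C] discovered that (1.3) does not give (1.4) with a constant independent of $m$; see also Tao's exposition [Ta]. Our examples are tensor products of a version of his planar example. The new part of Theorem 5 is the matching upper bound in every dimension, which we have not found in the literature even for $d=2$. The usual link between the two packing conditions is Journé's lemma [J] (see [M] for recent sharp forms), which weights each rectangle according to how deeply it lies in $\Omega$. Our proof uses a martingale moment inequality instead.

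Theorems 1 and 2 are proved in Sections 2 and 3. Section 4 contains the upper bounds of Theorems 3 and 5, and Section 5 contains the examples. The constants implicit in $\ll$, $\gg$ and $\asymp$ depend only on $p$ and $d$.

## 2. Lebesgue constants of a subsystem

We use two classical facts. The first is the Littlewood–Paley relation
$$\Big\|\sum c_{\mathbf n}H_{\mathbf n,p}\Big\|_p\asymp\Big\|\Big(\sum|c_{\mathbf n}H_{\mathbf n,p}|^2\Big)^{1/2}\Big\|_p,\tag{2.1}$$
which includes unconditionality. The second is the boundedness in $L_r$, $1<r<\infty$, of the maximal operator $M$ over dyadic rectangles. For a finite set $A$, put $g_A:=\sum_{\mathbf n\in A}H_{\mathbf n,p}$.

**Lemma 2.1.** *Let $\#A=m\ge1$ and $\kappa:=\kappa_m(A)$. Then*
$$m^{1/p}\ll\|g_A\|_p\ll\kappa^\gamma m^{1/p}\quad(p\ge2),\qquad \kappa^{-\gamma}m^{1/p}\ll\|g_A\|_p\ll m^{1/p}\quad(p\le2).$$

*Proof.* The case $p=2$ is trivial. The estimates without $\kappa$ follow from (2.1) by comparing the $\ell_2$ and $\ell_p$ norms pointwise.

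For each $n$ there are pairwise disjoint sets $E_{\mathbf n}\subset R_{\mathbf n}$, $\mathbf n\in A\cap Y_n$, with $|E_{\mathbf n}|=|R_{\mathbf n}|/\kappa$. This is the known equivalence of the Carleson and sparseness conditions (Dor [D], Hänninen [H]), and here it reduces to Hall's marriage theorem. Indeed, $\kappa$ is rational. So we can cut the cube into equal cells in such a way that these rectangles are unions of cells and $2^{-n}/\kappa$ is the volume of an integer number $b$ of cells. The rectangles corresponding to any $j$ of the indices contain at least $jb$ cells. Hence each index can be given $b$ cells of its own.

Let $p>2$ and $r:=p/2$, and put
$$W:=\sum_{\mathbf n\in A}|R_{\mathbf n}|^{-1/r}\chi_{R_{\mathbf n}},\qquad V:=\sum_{\mathbf n\in A}|R_{\mathbf n}|^{-1/r}\chi_{E_{\mathbf n}}.$$
At any point the nonzero terms of $V$ are distinct members of the progression $\{2^{n/r}\}$, so their sum is comparable to the largest one. Therefore
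$$\int V^r\ll\sum_{\mathbf n\in A}|E_{\mathbf n}|/|R_{\mathbf n}|=m/\kappa .$$
For $h\ge0$ with $\|h\|_{r'}=1$ we have $\int_{R_{\mathbf n}}h\le\kappa\int_{E_{\mathbf n}}Mh$, and so
$$\int Wh\le\kappa\int V\,Mh\ll\kappa^{1-1/r}m^{1/r}.$$
Since $\|g_A\|_p^2\asymp\|W\|_r$, this proves the upper estimate for $p>2$.

For $p<2$ we apply that estimate to $p'$, which has the same $\gamma$:
$$m=\int g_A\sum_{\mathbf n\in A}H_{\mathbf n,p'}\ll\|g_A\|_p\,\kappa^\gamma m^{1/p'}.\qquad\square$$

In particular,
$$\|g_B\|_p\asymp(\#B)^{1/p}\quad\text{if the elements of }B\text{ lie in different layers.}\tag{2.2}$$

**Lemma 2.2.** *If $\emptyset\ne A\subset Y_n$, then*
$$\|g_A\|_p\gg\omega(A)^\gamma(\#A)^{1/p}\quad(p\ge2),\qquad\|g_A\|_p\ll\omega(A)^{-\gamma}(\#A)^{1/p}\quad(p\le2).$$

*Proof.* Let $F:=\sum_{\mathbf n\in A}\chi_{R_{\mathbf n}}$ and $\Omega:=\{F>0\}$. By (2.1), $\|g_A\|_p^p\asymp2^n\int_\Omega F^{p/2}$. The mean of $F$ on $\Omega$ is $\omega(A)$, and $2^n|\Omega|=\#A/\omega(A)$. Both estimates now follow from Jensen's inequality. $\square$

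The next lemma is the standard argument of [T1], [W] and [KaT, Section 3].

**Lemma 2.3.** *For $f\in L_p[\mathcal M]$, with $\mathcal M$ infinite, and $v\ge m$,*
$$\|f-G_v(f)\|_p\ll\Big(1+\sup\frac{\|g_A\|_p}{\|g_B\|_p}\Big)\sigma_m(f),$$
*where the supremum is over $A,B\subset\mathcal M$ with $1\le\#A\le m$ and $\#B=\#A+v-m$.*

*Proof.* Write $S_A$ for the coordinate projection onto $A$, and let $G_v(f)=S_\Gamma f$, $\#\Gamma=v$. We may assume that $f\ne G_v(f)$. Then the least modulus $a$ of a coefficient on $\Gamma$ is positive, and $\Gamma\subset\mathcal M$.

Let $g$ be a polynomial with spectrum in a set $P$, $\#P=m$. Put $A:=(P\setminus\Gamma)\cap\mathcal M$, and choose $B\subset\Gamma\setminus P$ with $\#B=\#A+v-m$. We have
$$f-G_v(f)=S_{(P\cup\Gamma)^c}(f-g)+S_Af.$$
By unconditionality, the first term has norm $\ll\|f-g\|_p$, while
$$\|S_Af\|_p\ll a\|g_A\|_p,\qquad a\|g_B\|_p\ll\|S_B(f-g)\|_p\ll\|f-g\|_p.$$
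Taking the infimum over $g$ gives the result. $\square$

**Proof of Theorem 1.** The upper bound follows from Lemma 2.1 and Lemma 2.3 with $v=m$.

For the lower bound, take $A\subset\mathcal M\cap Y_n$ with $1\le\#A\le m$. The set $\mathcal M$ meets infinitely many layers. Choose $B\subset\mathcal M\setminus A$ with $\#B=\#A$ and with elements in different layers. Then choose $Z\subset\mathcal M\setminus(A\cup B)$ with $\#Z=m-\#A$.

If $p\ge2$, let $f:=g_A+2g_B+2g_Z$. Then $f-G_m(f)=g_A$ and $\sigma_m(f)\le2\|g_B\|_p$. Lemma 2.2 and (2.2) give $\mathbf L_m(\mathcal M,p)\gg\omega(A)^\gamma$. If $p<2$, interchanging $A$ and $B$ in the definition of $f$ gives the same bound. $\square$

## 3. Constraints on the dyadic blocks

Two elementary observations will be used here and in Section 4. If dyadic rectangles $R$, $R'$ have shapes $\mathbf s$, $\mathbf t$, then
$$|R\cap R'|\le2^{-\|\mathbf s-\mathbf t\|_\infty}\max(|R|,|R'|).\tag{3.1}$$
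If a bounded function $F\ge0$ vanishes outside $\Omega$, then by the Cauchy–Schwarz inequality
$$\int F^2\le C\int F\quad\Longrightarrow\quad\int F\le C|\Omega|.\tag{3.2}$$

**Lemma 3.1.** *Let $S$ be a set of shapes with $|\mathbf s|=n$, all within $\ell_\infty$-distance $\rho$ of one point. For each integer $j\ge0$, it can be covered by at most $C(d)(1+\rho/(j+1))^d$ sets $\Delta(\mathbf r,i)$ with $i\le j$.*

*Proof.* Put $h:=\lfloor j/d\rfloor+1\ge(j+1)/d$. Round each coordinate of $\mathbf s\in S$ down to a multiple of $h$, obtaining $\mathbf r$. Then $\mathbf s\in\Delta(\mathbf r,n-|\mathbf r|)$ and $n-|\mathbf r|\le d(h-1)\le j$. At most $(2\rho/h+2)^d$ vectors $\mathbf r$ occur. $\square$

**Proof of Theorem 2.** Write $\beta:=\beta_m(\Lambda)$. Each member of $\mathcal V(\Lambda)$ is contained in an infinite member. By Theorem 1, it suffices to show that $\sup\omega(A)\asymp\beta$, where $A$ runs over the members of $\mathcal V(\Lambda)$ that lie in one layer and satisfy $1\le\#A\le m$.

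We begin with the lower bound. Take $S\subset\Delta(\mathbf r,j)$ with $\#S=\beta$, $2^j\le m$ and $\lambda_{\mathbf s}\ge2^j$ on $S$. Apply Lemma 3.1 with $\rho=j$ and with $\lfloor j/d\rfloor$ in place of $j$. It gives a set $S'\subset S\cap\Delta(\mathbf r',i)$ with $i\le j/d$ and $\#S'\gg\beta$.

Fix a rectangle $Q$ of shape $\mathbf r'$. For each $\mathbf s\in S'$, split $Q$ into its $2^i\le\lambda_{\mathbf s}$ rectangles of shape $\mathbf s$, and choose one Haar index for each of them. The resulting set $A$ lies in one layer and belongs to $\mathcal V(\Lambda)$. It satisfies
$$\omega(A)=\#S'\gg\beta,\qquad\#A\le2^i(i+1)^{d-1}\le2^{di}\le m.$$

For the upper bound, let $A\subset Y_n$ be any admissible set. For the shapes with $m_{\mathbf s}:=\#(A\cap U_{\mathbf s})>0$, put
$$j_{\mathbf s}:=\lfloor\log m_{\mathbf s}\rfloor,\qquad f_{\mathbf s}:=\sum_{\mathbf n\in A\cap U_{\mathbf s}}\chi_{R_{\mathbf n}}\le2^d,\qquad F:=\sum f_{\mathbf s}.$$
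Fix $\mathbf s$, and classify the shapes $\mathbf t$ with $j_{\mathbf t}\le j_{\mathbf s}$ by the integers
$$i:=j_{\mathbf s}-j_{\mathbf t},\qquad u:=\max(0,\|\mathbf s-\mathbf t\|_\infty-j_{\mathbf s}).$$
By (3.1),
$$2^n\int f_{\mathbf s}f_{\mathbf t}\le m_{\mathbf t}\min\big(2^d,\ m_{\mathbf s}2^{-\|\mathbf s-\mathbf t\|_\infty}\big)\ll2^{-i-u}m_{\mathbf s}.$$
Put $j:=j_{\mathbf s}-i\le\log m$. The shapes in the class $(i,u)$ satisfy $\lambda_{\mathbf t}\ge2^j$ and lie within distance $j+i+u$ of $\mathbf s$. Each set $\Delta(\mathbf r,i')$ with $i'\le j$ contains at most $\beta$ of them. By Lemma 3.1 their number is $\ll(2+i+u)^d\beta$. Consequently,
$$\int F^2\ll\beta\,2^{-n}\sum_{\mathbf s}m_{\mathbf s}\sum_{i,u\ge0}2^{-i-u}(2+i+u)^d\ll\beta\int F.$$
Now (3.2) gives $\omega(A)\ll\beta$. $\square$

**Remark 3.1.** Suppose that at most $K_1$ of the numbers $\lambda_{\mathbf s}$ in each layer exceed $K_2\ge1$. Then $\beta_m\le\max(K_1,(1+\log K_2)^{d-1})$, which recovers [KaT, Theorem 6]. The choice $\lambda_{\mathbf s}=\#U_{\mathbf s}$ recovers (1.1).

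The positions of the $\lambda_{\mathbf s}$ within a layer can make the whole difference between these two cases. Let $d=2$ and $b_n:=\lfloor\sqrt n\rfloor$. For $|\mathbf s|=n\ge1$, put $\lambda_{\mathbf s}:=2^{b_n}$ if $b_n$ divides $s_1$, and let all other $\lambda_{\mathbf s}$ vanish. Then $\beta_m\le2$. If the same nonzero values are moved to consecutive shapes in each layer, then $\beta_m\asymp\log2m$.

## 4. The upper bounds in Theorems 3 and 5

Let $\mathbb E^i_u$ denote averaging in the $i$th variable over the dyadic intervals of length $2^{-u}$. We need a form of the classical Garsia–Neveu inequality (see [Ga]), and include its proof.

**Lemma 4.1.** *Fix $i$ and $1<q<\infty$. Let $u$ run over a finite interval of nonnegative integers, and let $\varphi_u\ge0$ be bounded functions with $\mathbb E^i_u\varphi_u=\varphi_u$. Put $Z_u:=\mathbb E^i_u\sum_{w\ge u}\varphi_w$. Then*
$$\int\Big(\sum_u\varphi_u\Big)^q\le q^q\sum_u\int Z_u^q.$$

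*Proof.* Let $\Phi_u:=\sum_{w\le u}\varphi_w$ and $\Phi:=\sum_w\varphi_w$. Pointwise,
$$\Phi^q\le q\sum_w\varphi_w\Phi_w^{q-1}=q\sum_u(\Phi_u^{q-1}-\Phi_{u-1}^{q-1})\sum_{w\ge u}\varphi_w.$$
The difference in parentheses is nonnegative and is unchanged by $\mathbb E_u^i$. Hence
$$\int\Phi^q\le q\int\Phi^{q-1}\max_uZ_u.$$
Hölder's inequality gives $\|\Phi\|_q\le q\|\max_uZ_u\|_q$, which implies the lemma. $\square$

**Lemma 4.2.** *Assume (1.3). Suppose that the shapes of all $R$ with $a_R\ne0$ lie in $J=J_1\times\dots\times J_d$, where each $J_i$ consists of $N\ge2$ consecutive nonnegative integers. Then $F:=\sum_R a_R\chi_R$ satisfies*
$$\int F^2\le C(d)(\log 2N)^k\int F.$$

*Proof.* Write $F=\sum_{\mathbf s\in J}f_{\mathbf s}$, where $f_{\mathbf s}$ collects the rectangles of shape $\mathbf s$. Condition (1.3) gives $a_R\le1$, so $0\le f_{\mathbf s}\le1$. For $P\subset\{1,\dots,d\}$ and $\mathbf r\in J$, define
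$$T_{P,\mathbf r}:=\Big(\prod_{i\in P}\mathbb E^i_{r_i}\Big)\sum_{\mathbf t\in J:\ t_i\ge r_i\ (i\in P)}f_{\mathbf t}.$$
We claim that for every $1<q<\infty$,
$$\int T_{P,\mathbf r}^q\le(Nq^q)^{d-\#P}\int F.\tag{4.1}$$

We use downward induction on $\#P$. Let $\#P=d$. On a rectangle $Q$ of shape $\mathbf r$, the function $T_{P,\mathbf r}$ equals $|Q|^{-1}\sum_{R\subset Q}a_R|R|\le1$. Its integral over the cube is at most $\int F$. This gives (4.1).

Otherwise choose $j\notin P$. Write $T_{P,\mathbf r}=\sum_{u\in J_j}\varphi_u$, where $\varphi_u$ is the contribution of the shapes with $t_j=u$. Averages in different variables commute, so
$$\mathbb E^j_u\varphi_u=\varphi_u,\qquad\mathbb E^j_u\sum_{w\ge u}\varphi_w=T_{P\cup\{j\},\mathbf r(u)},$$
where $\mathbf r(u)$ is $\mathbf r$ with its $j$th coordinate replaced by $u$. Lemma 4.1 and the induction hypothesis prove (4.1).

For any two shapes, one is at least as large as the other in at least $\lceil d/2\rceil=d-k$ coordinates. This is the source of the exponent $k$. It gives
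$$\int F^2\le2\sum_{\#P=d-k}\ \sum_{\mathbf s\in J}\int f_{\mathbf s}\sum_{\mathbf t\in J:\ t_i\ge s_i\ (i\in P)}f_{\mathbf t}=2\sum_{\#P=d-k}\ \sum_{\mathbf s\in J}\int f_{\mathbf s}T_{P,\mathbf s},$$
where the equality holds because $\mathbb E^i_{s_i}f_{\mathbf s}=f_{\mathbf s}$. By Hölder's inequality, the bound $f_{\mathbf s}^{q'}\le f_{\mathbf s}$, and (4.1),
$$\sum_{\mathbf s\in J}\int f_{\mathbf s}T_{P,\mathbf s}\le\Big(\int F\Big)^{1/q'}\Big(N^d(Nq^q)^k\int F\Big)^{1/q}=N^{(d+k)/q}q^k\int F.$$
It remains to take $q=\log2N$, for which $N^{1/q}\le2$. $\square$

**Proof of (1.4).** Replace $a_R$ by zero whenever $R\not\subset\Omega$; this preserves (1.3). Put $F:=\sum a_R\chi_R$ and $h:=\lceil\log2m\rceil$. We estimate
$$\int F^2=\sum_{R,R'}a_Ra_{R'}|R\cap R'|,$$
where only the at most $m$ rectangles with nonzero coefficients are counted.

If the shapes of $R$ and $R'$ are at $\ell_\infty$-distance greater than $h$, then (3.1) and $a_R,a_{R'}\le1$ give
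$$a_Ra_{R'}|R\cap R'|\le m^{-1}(a_R|R|+a_{R'}|R'|).$$
These pairs contribute at most $2\int F$.

For any other pair, both shapes belong to one of the cubes
$$J_{\mathbf z}:=h\mathbf z+\{0,\dots,2h-1\}^d,\qquad\mathbf z\in\mathbb Z_+^d.$$
Let $F_{\mathbf z}$ be the part of $F$ with shapes in $J_{\mathbf z}$. A shape belongs to at most $2^d$ of these cubes. Lemma 4.2 therefore yields
$$\int F^2\le2\int F+\sum_{\mathbf z}\int F_{\mathbf z}^2\le C(d)\ell(m)^k\int F.$$
By (3.2), this proves (1.4). $\square$

**Proof of Theorem 3.** Let $A\subset\mathcal M\cap Y_n$ and $1\le\#A\le m$. By (1.2), the numbers $a_R:=K^{-1}\#\{\mathbf n\in A:R_{\mathbf n}=R\}$ satisfy (1.3). Applying (1.4) to the union of the supports, we obtain
$$\kappa_m(\mathcal M)\ll K\ell(m)^k.\tag{4.2}$$
The first assertion follows from Theorem 1.

For the second, note that $p\gamma=|p/2-1|$, and put $w:=\lceil m\ell(m)^{kp\gamma}\rceil$. Then $w\le v-m$ and $\ell(w)\ll\ell(m)$. Let $A$, $B$ be as in Lemma 2.3, and take $B'\subset B$ with $\#B'=w$. Unconditionality, Lemma 2.1 and (4.2) give
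$$\frac{\|g_A\|_p}{\|g_B\|_p}\ll\frac{\|g_A\|_p}{\|g_{B'}\|_p}\ll\big(K\ell(m)^k\big)^\gamma\Big(\frac mw\Big)^{1/p}\le K^\gamma.$$
Lemma 2.3 completes the proof. $\square$

## 5. The extremal subsystem

The following lemma is a version of Carleson's example [C], [Ta] in which we keep track of the number and the area of the rectangles. We describe it by binary digits and a tree. A related description, with survival probabilities, is used for another purpose in [DPV].

**Lemma 5.1.** *Let $l\ge0$ be an integer and $N=2^l$. There is a family $\mathcal Q_l$ of $2^{N-1}$ dyadic rectangles in $[0,1)^2$, each of area $2^{1-N}$, whose union has area at most $4/(l+4)$ and which satisfies*
$$\sum_{R\in\mathcal Q_l,\ R\subset Q}|R|\le|Q|\quad\text{for every dyadic rectangle }Q.\tag{5.1}$$

*Proof.* Take the complete binary tree of depth $l$, with leaves $0,\dots,N-1$ from left to right. Label each internal vertex by the first leaf below its right child. Each label $j=1,\dots,N-1$ occurs once.

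Let $x_1,x_2,\dots$ and $y_1,y_2,\dots$ be the binary digits of a point $(x,y)$. Call the right edge from vertex $j$ *open* if $x_j=0$, and the left edge *open* if $y_{N-j}=0$. With respect to area, the edges are open independently, each with probability $1/2$. Let $D_i$ be the set of points for which the whole path from the root to leaf $i$ is open. Then $|D_i|=1/N$.

If this path turns right at $j$, then $j\le i$. If it turns left at $j$, then $N-j\le N-1-i$. Thus $D_i$ is a union of dyadic rectangles of shape $(i,N-1-i)$. Let $\mathcal Q_l$ consist of these rectangles for all $i$. Their areas add up to 1, so there are $2^{N-1}$ of them.

We check (5.1). If $Q$ contains a member of $\mathcal Q_l$, then its shape is $(i_0,N-1-i_1)$ with $0\le i_0\le i_1\le N-1$. The left side of (5.1) is then $\sum_{i=i_0}^{i_1}|D_i\cap Q|$.

Consider the subtree formed by the paths to the leaves $i_0,\dots,i_1$. It branches exactly at the vertices $j$ with $i_0<j\le i_1$. For these $j$, neither $x_j$ nor $y_{N-j}$ is fixed by the condition $(x,y)\in Q$. Hence
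$$|D_i\cap Q|\le2^{-b_i}|Q|,$$
where $b_i$ is the number of branching vertices on the path to $i$. Finally, $\sum_{i=i_0}^{i_1}2^{-b_i}=1$, because $2^{-b_i}$ is the probability of reaching $i$ by descending the subtree with a fair choice at each branching. This proves (5.1).

The area $\pi_l$ of the union is the probability that some path from the root to a leaf is open. Thus $\pi_0=1$ and
$$\pi_{l+1}=1-(1-\pi_l/2)^2=\pi_l(1-\pi_l/4).$$
It follows that $1/\pi_{l+1}\ge1/\pi_l+1/4$, and so $\pi_l\le4/(l+4)$. $\square$

**Proof of Theorem 4 and of the sharpness in Theorem 5.** For $n\ge0$, let $l$ be the largest integer with $k(2^l-1)\le n$. Then $l+4\gg\log(n+2)=\ell(2^n)$.

Form all products of $k$ members of $\mathcal Q_l$, with an additional factor $[0,1)$ if $d$ is odd. This family satisfies the $d$-dimensional form of (5.1), since the sum factorizes. Its union has measure $\pi_l^k$.

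Now divide the cube into $2^{n-k(2^l-1)}$ equal slabs in the first variable, and place a compressed copy of the family in each slab. The measure of the union does not change. The packing inequality also persists: apply it to the intersection of $Q$ with each slab and add. We obtain $2^n$ distinct dyadic rectangles of volume $2^{-n}$.

Choose one Haar index for each of these rectangles, and call the resulting set $A_n\subset Y_n$. Then
$$\#A_n=2^n,\qquad\omega(A_n)=\pi_l^{-k}\gg\ell(2^n)^k.\tag{5.2}$$
With $n=\lfloor\log m\rfloor$, this proves the last assertion of Theorem 5.

Put $\mathcal M_0:=\bigcup_{n\ge0}A_n$. By construction $\mathcal M_0\in\mathbf B(1)$. From (4.2) and (5.2) we get $\kappa_m(\mathcal M_0)\asymp\ell(m)^k$, and Theorem 1 gives the stated order of $\mathbf L_m(\mathcal M_0,p)$.

It remains to bound $v$ from below. In both cases below, $B$ is a subset of $\mathcal M_0\setminus A_n$ whose elements lie in different layers.

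If $p\ge2$, take $n=\lfloor\log m\rfloor$, $\#B=v$ and $f:=g_{A_n}+2g_B$. Then $f-G_v(f)=g_{A_n}$ and $\sigma_m(f)\le2\|g_B\|_p$. By Lemma 2.2, (2.2) and (5.2),
$$m^{1/p}\ell(m)^{k\gamma}\ll Dv^{1/p}.\tag{5.3}$$

If $p<2$, take $n=\lceil\log v\rceil$, $\#B=m$ and $f:=2g_{A_n}+g_B$. All terms of $G_v(f)$ come from $A_n$, so $\|f-G_v(f)\|_p\gg\|g_B\|_p\gg m^{1/p}$. On the other hand,
$$\sigma_m(f)\le2\|g_{A_n}\|_p\ll v^{1/p}\ell(v)^{-k\gamma}\le v^{1/p}\ell(m)^{-k\gamma}.$$
Thus (5.3) holds in this case too. Raising it to the power $p$ completes the proof. $\square$
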